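\documentclass{article}
\usepackage[boxed]{algorithm2e}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\zs}{z^\star}
\DeclareMathOperator{\cl}{cl}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\blacksquare$\par\medskip}

\title{Universality of Superiorization\\ for Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when variational inequalities, with constraints given by a
feasibility operator, can be solved by a method whose whole sequence converges.
For an arbitrary Borel class of constraints we prove that four properties are equivalent.
Some method, possibly randomized, converges for all smooth convex objectives, which may
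involve one additional variable. An eventually correct stopping rule exists for problems
with a unique solution. The optimal value of a linear objective is a piecewise continuous
function of the data. A superiorized iteration, with step control depending on the
constraints only, converges to the least-norm solution for every continuous monotone
operator. Thus superiorization converges whenever any method does. For classes defined by
error bounds this happens exactly when the bounds have a common minorant.
\end{abstract}

\section*{Introduction}

We study the variational inequality (VI) problem of finding $x^\star\in X$ such that
\[
F(x^\star)(x-x^\star)\ge0,\qquad x\in X,
\]
where the convex set $X$ is available through an algorithm that seeks feasible points.
Superiorization \cite{cdh} and hybrid steepest descent \cite{yo} perturb the steps of such
an algorithm in favor of the objective. Nurminski \cite{nur} applied this idea to VI
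problems, with a sharp penalty mapping, a finite penalty constant and no Slater condition.
Assuming a unique solution and a strong orientation of $F$ toward it, he proved that some
limit point of the iterates is an approximate solution. In a footnote he left two tasks:
to select a convergent sequence, and to decide when to stop.

The difference between limit points and convergence persists in the theory of hierarchical
problems. The distance to a bounded solution set can be driven to zero under very weak
assumptions \cite{cabot,solodov}. Convergence to a point is obtained from conditions which
tie the parameters of a method to the growth of the constraint residual, such as
H\"olderian error bounds or the Attouch--Czarnecki condition \cite{ac,acc,bot1}. For
monotone operators, recent results of this kind give convergence of weighted averages
\cite{bot2}; see also \cite{dmss}. All these are sufficient conditions for particular
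methods. The negative results concern particular schemes \cite{bp}, or the accuracy reached
in a prescribed number of steps \cite{zhang}. They do not tell for which constraints a
convergent method exists, or whether a more elaborate method could converge where a
perturbed feasibility algorithm cannot.

We answer both questions for an arbitrary class of constraints (Theorem~\ref{main}).
A convergent method exists if and only if the value $\min_{x\in X}vx$ is a piecewise
continuous function of $v$ and of the constraint data. In that case one may always use a
superiorized iteration. It needs a single sequence of residual tolerances, independent of
$F$, and it converges to the exact least-norm solution for every continuous monotone $F$.
The same condition is necessary and sufficient for an eventually correct stopping rule.
So the two tasks of \cite{nur} are equivalent in the following sense: one can converge on
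all problems exactly when one can stop on those with a unique solution.

The equivalence is proved for data that can be read to any finite accuracy.
Theorem~\ref{exact} shows that superiorization is also universal among deterministic
methods with exact oracles. We then evaluate the criterion for every Borel family of error
bounds (Theorem~\ref{bounds}). It also gives convergence in cases that no prescribed error
bound covers, including arbitrarily degenerate descriptions of affine constraints.

Several ideas come from earlier work. The iteration combines the sharp penalty of
\cite{nur} with iterative regularization \cite{bak}, and its analysis uses averaging as in
\cite{bruck}. The link between regularizability and Baire classes is due to Vinokurov
\cite{vin}, and the computability of fixed points of nonexpansive maps was studied in
\cite{neu}. Piecewise continuity is the subject of the theorems of Jayne and Rogers
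\cite{jr1} and Solecki \cite{sol}, and Lemma~\ref{game} is a form of the kernel argument
used in that theory. The selection in Lemma~\ref{select} is related to \cite{jr2}, and the
block construction in Theorem~\ref{bounds} follows the description of meager sets in
\cite{tal}. We prove the versions that we need.

\section{Notations and preliminaries}

Let $E$ be a Euclidean space of positive finite dimension, with inner product $xy$ and
closed unit ball $B$. The distance from $x$ to a set $X$ is $\rho(x,X)$, and $\Pi_X$ is the
projection onto a closed convex set $X$. Spaces of continuous mappings on compact sets
carry the uniform norm.

\begin{definition}
A penalty mapping is a continuous $P:B\to E$ whose zero set $X$ is nonempty and satisfies
\begin{equation}\label{cut}
P(x)(x-x')\ge\|P(x)\|^2\qquad\text{for all }x\in B,\ x'\in X.
\end{equation}
\end{definition}

Equivalently, $T=I-2P$ has the Fej\'er property $\|Tx-x'\|\le\|x-x'\|$. Examples arise from
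products and averages of projections and from all nonexpansive maps with a fixed point in
$B$. Another is $P=\nabla g/L$, where $g$ is convex, has an $L$-Lipschitz gradient and
attains its global minimum in $B$. The set $X$ consists of those $x'\in B$ that satisfy the
inequality in (\ref{cut}) for every $x\in B$, so it is convex and compact. Also
$\|P(x)\|\le\rho(x,X)\le2$.

A subset of a complete metric space $\cM$ is called Souslin if it is the projection of a
closed subset of $\cM\times\N^\N$. For separable $\cM$ these are the analytic sets. They
include Borel sets and their continuous images, and the nonempty ones are continuous images
of $\N^\N$ \cite[\S14]{kech}. Nonseparable $\cM$ will be needed only in
Theorem~\ref{exact}.

\begin{definition}
A class of constraints is a Souslin subset $\cC$ of a complete metric space $\cM$, together
with a continuous map $c\mapsto P_c$ from $\cC$ to penalty mappings. The zero set of $P_c$
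is denoted by $X_c$.
\end{definition}

The datum $c$ may be the mapping $P$ itself. It may also contain coefficients, derivatives,
projections onto individual constraints or known constants.

We allow additional variables with simple constraints. Let $Y$ be a known nonempty compact
convex subset of a Euclidean space, possibly a single point, and put $Z=B\times Y$.
A \emph{problem} is a pair $(c,F)$, where $c\in\cC$ and $F$ is a continuous vector field on
$Z$. Its solution set is
\[
S=\{z\in X_c\times Y:\ F(z)(w-z)\ge0\text{ for all }w\in X_c\times Y\}.
\]
This set is nonempty and compact. If $F$ is monotone, then by Minty's lemma $F(z)$ may be
replaced by $F(w)$ in this formula, and $S$ is convex \cite{fp}.

\begin{definition}
A $k$-th reading of $(c,F)$ is any pair $(c^k,F^k)$, with $c^k\in\cM$ and $F^k$ continuous,
whose components are at distance less than $2^{-k}$ from $c$ and $F$. A method receives
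readings for $k=1,2,\dots$, and after each of them it may emit one output, which is an
arbitrary function of the readings so far. The outputs of a randomized method also depend
measurably on a random seed.
\end{definition}

Every guarantee below includes the emission of infinitely many outputs, and must hold for
each fixed sequence of readings. A problem is \emph{consistent} with given readings if they
are readings of that problem. Consistency with finitely many readings is an open condition.

\begin{definition}
A function on a metric space is piecewise continuous if the space is a countable union of
closed sets such that the restriction of the function to each of them is continuous.
\end{definition}

We apply this notion on $\cC\times E$, with the relative topology, to the functions
\[
m(c,v)=\min_{x\in X_c}vx,\qquad d(c,a)=\rho(a,X_c).
\]
If $c_k\to c$, then all limit points of a sequence $x_k\in X_{c_k}$ belong to $X_c$. Hence
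$m$ and $d$ are lower semi-continuous.

\section{Sharp penalty mappings and tolerances}

For $z=(x,y)\in Z$ write $P(z)=(P(x),0)$. Given a tolerance $\tau\in(0,1]$, define the
sharp penalty mapping
\[
p_\tau(z)=\frac{P(z)}{\max\{\|P(z)\|,\tau\}}.
\]
It has unit length wherever the residual exceeds $\tau$. By (\ref{cut}), for
$w\in X\times Y$,
\begin{equation}\label{sharp}
p_\tau(z)(z-w)\ge\frac{\|P(z)\|^2}{\max\{\|P(z)\|,\tau\}}
\ge\max\Big\{\frac{\|P(z)\|^2}{2},\ \|P(z)\|-\tau\Big\}.
\end{equation}

We shall ask the tolerances to control infeasibility in each direction separately.

\begin{definition}
A sequence $\tau_j\in(0,1]$ is adequate for $P$ if for every $v\in E$ there is $j_0(v)$
such that, for all $j\ge j_0(v)$ and $x\in B$,
\begin{equation}\label{adeq}
\|P(x)\|\le\tau_j\quad\Longrightarrow\quad vx\ge\min_{x'\in X}vx'-j^{-3}.
\end{equation}
\end{definition}

By compactness each $P$ has an adequate sequence. The difficulty is to find one from the
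data.

\begin{lemma}\label{tol}
If $m$ is piecewise continuous, then there is a deterministic method which reads only $c$
and emits a sequence adequate for $P_c$, for every $c\in\cC$.
\end{lemma}

\begin{proof}
Let $D_1,D_2,\dots$ be closed sets which cover $\cC\times E$ and on which $m$ is
continuous. The set
\[
D_j'=\{(c,v)\in D_1\cup\dots\cup D_j:\ \|v\|\le j\}
\]
is closed, and $m$ is continuous on it. To produce $\tau_j$, continue reading until the
number $k$ of readings has the following property: (\ref{adeq}) holds with $\tau_j=1/k$ and
$P=P_{c'}$ for all $(c',v)\in D_j'$ such that $c'$ is consistent with these readings. Then
emit $\tau_j=1/k$.

Suppose that this never happens. Then for all large $k$ there are $(c_k,v_k)\in D_j'$ and
$x_k\in B$ with
\[
c_k\to c,\qquad\|P_{c_k}(x_k)\|\le1/k,\qquad v_kx_k<m(c_k,v_k)-j^{-3}.
\]
Along a subsequence $v_k\to v$ and $x_k\to x$. Then $(c,v)\in D_j'$, $x\in X_c$ and
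$vx\le m(c,v)-j^{-3}$, which is impossible. So every $\tau_j$ is emitted. The true datum
$c$ is always consistent, and each pair $(c,v)$ lies in $D_j'$ for all large $j$. This
gives adequacy.
\end{proof}

\section{Convergence theory}

We now show that the hypothesis of Lemma~\ref{tol} follows from the existence of any
convergent method, and also from that of a stopping rule. Both arguments use a game on a
metric space $\Xi$. In round $j=1,2,\dots$ the first player names $\xi_j\in\Xi$ and
$\delta_j>0$, and the second player replies with an open neighborhood $U_j$ of $\xi_j$.

\begin{lemma}\label{game}
Let $\Xi$ be a Souslin subset of a complete metric space, and let $\varphi:\Xi\to\R$ be
lower semi-continuous and not piecewise continuous. Then the first player can ensure that,
for some $\xi_\infty\in\Xi$,
\begin{equation}\label{play}
\xi_l\in U_j,\qquad\varphi(\xi_l)>\varphi(\xi_j)+\delta_j
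\qquad\text{whenever }j<l\le\infty.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Xi=\pi(\Omega)$, where $\Omega$ is closed in $\cM\times\N^\N$ and $\pi$ is the
projection onto the ambient space $\cM$. Call a subset of $\Xi$ \emph{small} if it is
covered by countably many closed subsets of $\Xi$ on each of which $\varphi$ is continuous.
Countable unions of small sets are small, and $\Xi$ is not small.

By Stone's theorem $\cM$ has a base which is a countable union of discrete families (for
separable $\cM$, take a countable base). Consider the open subsets
$\Omega\cap(V\times[\omega])$ of $\Omega$, where $V$ is in this base and $[\omega]$ is the
set of sequences extending a finite word $\omega$. Let $O$ be the union of those whose
projections are small.

The set $\pi(O)$ is small. Indeed, fix $\omega$ and one discrete family. Cover the small
projection corresponding to $V$ by closed sets $D_{V,i}\subset\cl V$, $i\in\N$, on which
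$\varphi$ is continuous. By discreteness $\bigcup_VD_{V,i}$ is closed and $\varphi$ is
continuous on it. There are only countably many choices of $\omega$, the family and $i$.

Therefore $K=\Omega\setminus O$ is nonempty and complete. No nonempty relatively open
$G\subset K$ has a small projection. Otherwise a point of $G$ would have a basic
neighborhood contained in $G\cup O$, and would belong to $O$.

Start with $G_1=K$. Given a nonempty relatively open $G_j\subset K$, the function $\varphi$
is not continuous on $\cl\pi(G_j)$, the closure being taken in $\Xi$. By lower
semi-continuity there are $\xi_j\in\cl\pi(G_j)$ and $\delta_j>0$ such that $\xi_j$ is a
limit of points of $\cl\pi(G_j)$ at which $\varphi>\varphi(\xi_j)+\delta_j$. This is the
move of the first player. For any reply $U_j$, the open set
\[
U_j'=U_j\cap\{\varphi>\varphi(\xi_j)+\delta_j\}
\]
meets $\cl\pi(G_j)$, and hence meets $\pi(G_j)$. Choose a nonempty relatively open
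$G_{j+1}$ of diameter less than $1/j$ with $\cl G_{j+1}\subset G_j$ and
$\cl\pi(G_{j+1})\subset U_j'$. By completeness the sets $G_j$ have a common point. Its
projection $\xi_\infty$, and all $\xi_l$ with $l>j$, lie in $U_j'$.
\end{proof}

The next lemma converts the small jumps in (\ref{play}) into oscillations of fixed size in
one additional variable.

\begin{lemma}\label{conv}
Let $Y=[-1,1]$. Suppose that for every $c\in\cC$ and every $F=\nabla f$, with $f$ convex
and of class $C^\infty$, the outputs of a certain randomized method converge with
probability at least $3/4$ to a point within distance $1/2$ of $S$. Then $m$ is piecewise
continuous.
\end{lemma}

\begin{proof}
Take a nondecreasing convex $C^\infty$ function $\chi$ with $\chi(u)=0$ for $u\le-1$ and
$\chi(u)=u$ for $u\ge1$. The function
\[
\phi(r,t)=t+\chi(4r-2-t)
\]
is convex and nondecreasing in $r$, and each of its derivatives of positive order is
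bounded. For $|t|\le1$,
\begin{equation}\label{phi}
\phi(0,t)=t,\qquad\phi(r,t)=4r-2\quad\text{if }r\ge1.
\end{equation}

Assume that $m$ is not piecewise continuous. We act as the second player in
Lemma~\ref{game}, with $\Xi=\cC\times E$ and $\varphi=m$. In round $j$ we receive
$(c_j,v_j)$ and $\delta_j$, and put $m_j=m(c_j,v_j)$ and
\[
\Phi_j(r,t)=r+\sum_{i\le j}\epsilon_i\,\phi\Big(\frac{r-m_i}{\delta_i},(-1)^it\Big),
\qquad f_j(x,t)=\Phi_j(v_jx,t).
\]
Here $\epsilon_j>0$ is so small that the value of the new term at the origin, and the
uniform norms of its derivatives of orders $1,\dots,j$, are at most
$2^{-j}\min\{1,\eta_1,\dots,\eta_{j-1}\}$. The numbers $\eta_i>0$ come from the earlier
rounds, as described below.

The function $\Phi_j$ is strictly increasing in $r$. So every minimizer of $f_j$ on
$X_{c_j}\times Y$ has $v_jx=m_j$. Since $m_j>m_i+\delta_i$ for $i<j$, (\ref{phi}) gives
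\[
\Phi_j(m_j,t)=\text{const}+\epsilon_j(-1)^jt,\qquad|t|\le1.
\]
Hence every minimizer has $(-1)^jt=-1$.

By induction, the $k_{j-1}$ readings fixed so far (with $k_0=0$) are readings of
$(c_j,\nabla f_j)$. Extend them to an infinite sequence of readings of this problem. Let
$t^k$ be the last coordinate of the latest output after $k$ readings, or $0$ if there is
none. The hypothesis provides $k_j>k_{j-1}$ such that the event
\[
A_j=\{(-1)^jt^{k_j}\le-1/4\}
\]
has probability at least $0.7$. Fix the first $k_j$ readings. Choose $\eta_j>0$ and a
neighborhood $U_j$ of $(c_j,v_j)$ so that they remain readings of the problem with datum
$c$ and objective $\Phi(vx,t)$ whenever $(c,v)\in U_j$ and
$\sup\|\nabla\Phi-\nabla\Phi_j\|\le\eta_j$. We reply with $U_j$. By (\ref{play}) and the
choice of the $\epsilon_l$, all later problems are consistent with these readings. This
completes the induction.

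The functions $\Phi_j$ converge, locally uniformly with all derivatives, to a convex
$C^\infty$ function $\Phi$. The problem with datum $c_\infty$ and objective
$\Phi(v_\infty x,t)$ is consistent with all the fixed readings. Each event
$A_{2j}\cap A_{2j+1}$ has probability at least $0.4$. So with probability at least $0.4$
infinitely many of them occur, and then $t^k$ diverges. This contradicts the hypothesis.
\end{proof}

\begin{definition}
A stopping rule is a deterministic method which, on every problem with a unique solution
$\zs$, emits points $w^1,w^2,\dots$ such that $\|w^j-\zs\|\le1/j$ for all sufficiently
large $j$.
\end{definition}

Thus for each requested accuracy the rule stops after finitely many readings, and on a
given problem it errs at most finitely often. To forbid errors altogether would force the
solution to be continuous in the data, which fails already for projections onto solution
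sets of linear systems of varying rank.

\begin{lemma}\label{stop}
If a stopping rule exists when $Y$ is a point, then $m$ is piecewise continuous.
\end{lemma}

\begin{proof}
We use only the operators $F(x)=x-a$, for which the solution is $\Pi_{X_c}(a)$. Suppose
that $d$ is not piecewise continuous, and play the game with $\varphi=d$. In round $l$,
extend the readings fixed so far to readings of the problem given by $(c_l,a_l)$. Wait for
a correct output $w^j$ whose index $j$ exceeds those used before and satisfies
$3/j<\delta_l$. Fix the readings made. Reply with a neighborhood $U_l$ in which they remain
valid and $\|a-a_l\|<1/j$. For the final problem
\[
\|w^j-a_\infty\|<d(c_l,a_l)+2/j,\qquad d(c_\infty,a_\infty)>d(c_l,a_l)+3/j.
\]
So $\rho(w^j,X_{c_\infty})>1/j$ for infinitely many $j$, a contradiction.

Hence $d$ is continuous on each set of a countable closed cover $D_1,D_2,\dots$ of
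$\cC\times E$. A point $x\in X_c$ minimizes $vx$ on $X_c$ exactly when $d(c,x-v)=\|v\|$.
The sets
\[
\{(c,v,x):\ x\in X_c,\ (c,x-v)\in D_i,\ d(c,x-v)=\|v\|\}
\]
are closed in $\cC\times E\times B$, and $m(c,v)=vx$ on them. Since $B$ is compact, their
projections onto $\cC\times E$ are closed and $m$ is continuous on each projection. These
projections cover $\cC\times E$.
\end{proof}

The converse statements do not require monotonicity.

\begin{lemma}\label{select}
Let $m$ be piecewise continuous. Then for every $Y$ there is a stopping rule, and there is
a deterministic method whose outputs converge to a solution of every problem.
\end{lemma}

\begin{proof}
Let $D_i$ be the closed pieces for $m$, and write $F=(F_1,F_2)$ according to $Z=B\times Y$.
A point $z=(x,y)$ solves $(c,F)$ exactly when
\[
P_c(x)=0,\qquad F_1(z)x=m(c,F_1(z)),\qquad F_2(z)y=\min_{y'\in Y}F_2(z)y'.
\]
Therefore the set $\Gamma_i$ of triples $(c,F,z)$ such that $z$ solves $(c,F)$ and
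$(c,F_1(z))\in D_i$ is closed.

Let $K_{i,k}$ be the closure of the set of those $z$ for which $(c',F',z)\in\Gamma_i$ for
some problem $(c',F')$ consistent with the first $k$ readings. These compact sets decrease
in $k$. As $\Gamma_i$ is closed,
\[
S_i:=\bigcap_kK_{i,k}=\{z:(c,F,z)\in\Gamma_i\},\qquad\bigcup_iS_i=S.
\]
Let $i(k)$ be the least $i$ with $K_{i,k}\ne\emptyset$, and put $K_k=K_{i(k),k}$. By
compactness, $i(k)$ is eventually the least $i$ with $S_i\ne\emptyset$. From then on the
sets $K_k$ decrease to a nonempty subset of $S$.

For the stopping rule, continue reading until $K_k$ has diameter at most $1/j$, and emit
any $w^j\in K_k$. If $S=\{\zs\}$, this happens for each $j$, and $\zs\in K_k$ for all large
$k$.

For the convergent method, fix a continuous surjection $\gamma:[0,1]\to Z$ and emit
$\gamma(s_k)$, where $s_k=\min\gamma^{-1}(K_k)$. The sequence $s_k$ is eventually
nondecreasing. So $\gamma(s_k)$ converges, and its limit belongs to $K_k$ for all large
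$k$.
\end{proof}

\section{Algorithms}

The method of Lemma~\ref{select} searches over all consistent problems. For monotone $F$ it
can be replaced by the following iteration.

\begin{center}
\begin{algorithm}[H]
\KwData{A penalty mapping $P$, an operator $F$, tolerances $\tau_j\in(0,1]$ and a point
$z^0\in Z$.}
\KwResult{A sequence $\{z^k\}$.}
Set $k=0$\;
\For{stages $j=1,2,\dots$}{
Set $\lambda_j=j/\tau_j$, $\ N_j=\lceil j^4\lambda_j^2\rceil$, $\ \theta_j=j/N_j$\;
Perform $N_j$ times the step
\[
z^{k+1}=\Pi_Z\big(z^k-\theta_j(\lambda_jp_{\tau_j}(z^k)+F(z^k)+j^{-2}z^k)\big),
\quad k\leftarrow k+1.
\]
}
\caption{Superiorized iteration with controlled tolerances.}
\label{alg}
\end{algorithm}
\end{center}

After $\lambda_j$ is factored out, each step is a feasibility step along $-p_{\tau_j}$,
perturbed by $-\lambda_j^{-1}(F+j^{-2}I)$.

\begin{theorem}\label{iter}
Let $F$ be continuous and monotone, and let $\zs$ be the least-norm point of $S$.
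\begin{enumerate}
\item[(a)] For arbitrary tolerances, the averages $\bar z^j$ of the $N_j$ points at which
the steps of stage $j$ start satisfy $\rho(\bar z^j,S)\to0$.
\item[(b)] If the tolerances are adequate for $P$, then $z^k\to\zs$.
\item[(c)] If $\|P(x)\|\ge\kappa\rho(x,X)$ on $B$ with $\kappa>0$, then $z^k\to\zs$ also
when $\tau_j=j^{-3}$ and $\lambda_j$ is replaced by a constant
$\lambda>\max\{1,\|F(\zs)\|/\kappa\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $W=X\times Y$. The letter $C$ denotes constants independent of $j$, $k$ and $w\in W$.
Define
\[
R_j(z,w)=F(w)(z-w)+\lambda_jp_{\tau_j}(z)(z-w).
\]
The direction of a step has norm at most $C\lambda_j$, and $\theta_j\lambda_j^2\le j^{-3}$.
Since $F$ is monotone and $\Pi_Z$ is nonexpansive, in stage $j$ we have
\begin{equation}\label{step}
\|z^{k+1}-w\|^2\le\|z^k-w\|^2
-2\theta_j\big[R_j(z^k,w)+j^{-2}z^k(z^k-w)-Cj^{-3}\big].
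\end{equation}
Summing over the stage and using $\theta_jN_j=j$ gives
\begin{equation}\label{avg}
\frac1{N_j}\sum_kR_j(z^k,w)\le\frac Cj.
\end{equation}

\paragraph{Part (a).}
As $\lambda_j\to\infty$, (\ref{sharp}) and (\ref{avg}) show that the stage averages of
$\|P(z^k)\|^2$ tend to zero. Outside each neighborhood of $W$ the residual is bounded away
from zero. Hence the stage averages of $\rho(z^k,W)$ tend to zero, and by convexity so does
$\rho(\bar z^j,W)$. The same two inequalities give $F(w)(\bar z^j-w)\le C/j$ for all
$w\in W$. By Minty's lemma all limit points of $\bar z^j$ belong to $S$.

\paragraph{Part (b).}
We claim that for all large $j$
\begin{equation}\label{key}
R_j(z,\zs)\ge-Cj^{-3},\qquad z\in Z.
\end{equation}
The two components of $\zs$ minimize the linear functions $F_1(\zs)$ on $X$ and $F_2(\zs)$
on $Y$. So for $\|P(z)\|\le\tau_j$ the claim follows from (\ref{sharp}) and (\ref{adeq})
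with the single vector $v=F_1(\zs)$. For $\|P(z)\|>\tau_j$, the penalty term of $R_j$ is at
least $\lambda_j\tau_j=j$ by (\ref{sharp}), while the other term is bounded.

Put $V_k=\|z^k-\zs\|^2$. From (\ref{step}) and (\ref{key}),
\begin{equation}\label{lyap}
V_{k+1}\le V_k-2\theta_jj^{-2}\big[V_k+\zs(z^k-\zs)-C/j\big].
\end{equation}
The bracket is bounded, so $V_k$ increases by at most $C/j$ over any part of stage $j$. If
$a_j$ is its value at the start of that stage, then throughout the stage
\begin{equation}\label{within}
a_{j+1}-C/j\le V_k\le a_j+C/j.
\end{equation}
Summing (\ref{lyap}) and using the left inequality yields
\[
a_{j+1}\le a_j-\frac2j\big[a_{j+1}+\zs(\bar z^j-\zs)-C/j\big].
\]
We have $\zs(z-\zs)\ge0$ for $z\in S$, so $\liminf_j\zs(\bar z^j-\zs)\ge0$ by (a).
Multiplying by $j(j+1)$, we obtain
\[
(j+1)(j+2)\,a_{j+1}\le j(j+1)\,a_j+o(j).
\]
Therefore $a_j\to0$, and $V_k\to0$ by (\ref{within}).

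\paragraph{Part (c).}
Since $F(\zs)(z-\zs)\ge-\|F(\zs)\|\rho(z,W)$, (\ref{sharp}) gives
\[
R_j(z,\zs)\ge(\lambda\kappa-\|F(\zs)\|)\,\rho(z,W)-\lambda j^{-3}.
\]
This implies (\ref{key}). Together with (\ref{avg}) it also shows that the stage averages
of $\rho(z^k,W)$ tend to zero. The rest of (a) and (b) is unchanged.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For every class of constraints $\cC$ the following are equivalent.
\begin{enumerate}
\item[(i)] For $Y=[-1,1]$, some randomized method converges with probability at least $3/4$
to a point within distance $1/2$ of $S$, for every $c\in\cC$ and every convex $C^\infty$
objective.
\item[(ii)] For every $Y$ there is a stopping rule.
\item[(iii)] The function $m(c,v)=\min_{x\in X_c}vx$ is piecewise continuous on
$\cC\times E$.
\item[(iv)] Some deterministic method, reading only $c$, emits tolerances with which
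Algorithm~\ref{alg} converges to the least-norm solution for all $c\in\cC$, all $Y$, all
starting points and all continuous monotone $F$.
\item[(v)] For every $Y$, some deterministic method converges to a solution for all
$c\in\cC$ and all continuous $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{conv} and~\ref{stop}, each of (i) and (ii) implies (iii).
Lemma~\ref{select} derives (ii) and (v) from (iii), and (v) contains (i). Lemma~\ref{tol}
and Theorem~\ref{iter}(b) derive (iv) from (iii). Finally, assume (iv). Once the tolerances
needed for $z^k$ have been emitted, $z^k$ is a continuous function of $(c,F)$. A method can
therefore read until $z^k$ is determined to within $1/k$, and then emit an approximation of
that accuracy. This gives (i).
\end{proof}

The additional variable in (i) cannot be omitted. Let $E=\R$ and let $Y$ be a point. For
any penalty mapping the readings provide nested intervals shrinking to $X$. Run
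Algorithm~\ref{alg} with $P$ replaced by $0$ and project its iterates onto these intervals.
For monotone $F$ the result converges to a solution, although (iii) fails for the class of
all penalty mappings by Theorem~\ref{bounds} below.

An exact oracle may reveal more than readings do, since it can test whether $P(x)=0$.
Superiorization remains universal if its tolerances are computed with the same oracle.

\begin{theorem}\label{exact}
Let $\cC$ be a nonempty Borel set of $1$-Lipschitz penalty mappings. Consider a
deterministic algorithm which at each step evaluates $P$ and $F$ exactly, at points of its
choice, and outputs a point. Suppose that it converges to a solution for $Y=[-1,1]^2$, all
$P\in\cC$ and all continuous monotone $F$. Then there is a rule which computes each
$\tau_j$ from finitely many exact values of $P$ and gives an adequate sequence for every
$P\in\cC$. With this rule Algorithm~\ref{alg} converges for every $Y$ and every continuous
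monotone $F$.
\end{theorem}

\begin{proof}
We first use one variable to hide the objective from the exact oracle. Let
$Z_0=B\times[-1,1]$. Among the convex $C^\infty$ functions vanishing at the origin, fix a
countable family $\mathcal F$ dense in the norm of $C^1(Z_0)$. Let $\beta:\R\to[0,1]$ be
smooth, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Let $b\ge1$ bound
$|\beta'|$ and $|\beta''|$, and put $q=1/(16b)$ and $\ell_j=q^j$.

Given readings of $\nabla f$, where $f$ is convex and $C^\infty$ with $f(0)=0$, we can
select $f_j\in\mathcal F$ with $\|f_j-f\|_{C^1(Z_0)}\le q\ell_j^2$. Put
\[
h_1=0,\qquad h_{j+1}=h_j\pm2\ell_{j+1},\qquad I_j=[h_j-\ell_j,h_j+\ell_j],
\]
with signs to be chosen. The two candidates for $I_{j+1}$ are disjoint and lie in the
interior of the middle half of $I_j$. Let $h=\lim h_j$. For $z\in Z_0$ and $|u|\le1$ define
$L_j(z,u)=f_j(z)-(u-h_j)^2$ and
\[
L=L_1+\sum_{j\ge1}\beta_j\cdot(L_{j+1}-L_j),\qquad
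\beta_j(u)=\beta\Big(\frac{u-h_j}{\ell_j}\Big).
\]
Outside $I_1$ we have $L=L_1$. Near a point with $u\in I_j\setminus I_{j+1}$ we have
$L=(1-\beta_j)L_j+\beta_jL_{j+1}$, which is convex in $z$. On $I_j$ the difference
$L_{j+1}-L_j$ is affine in $u$, has slope $\pm4q\ell_j$, and is bounded in absolute value
by $8q\ell_j^2$. Hence on $I_j\setminus I_{j+1}$
\[
\partial_u^2L\le-2+16bq=-1,\qquad\partial_uL=O(\ell_j),\qquad
\nabla_zL=\nabla f+O(\ell_j^2).
\]
It follows that $L$ is $C^1$, convex in $z$ and strictly concave in $u$, with $L(z,h)=f(z)$
and $\partial_uL(z,h)=0$. So $F=(\nabla_zL,-\partial_uL)$ is continuous and monotone. The
solutions of its VI are the pairs $(z,h)$ in which $z$ minimizes $f$ on $X\times[-1,1]$.

Run the given algorithm on this $F$. At its $k$-th query to $F$, choose the sign so that
$I_{k+1}$ misses the last coordinate of the query. The answer is then determined by
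$f_1,\dots,f_{k+1}$ and $h_1,\dots,h_{k+1}$. So the first $k$ steps depend only on the list
$(f_1,\dots,f_{k+1})$ and on $k$ exact values of $P$. The $z$-components of the outputs
converge to a minimizer of $f$.

Only countably many such finite lists can occur. Carry out the corresponding finite runs
one after another, and alternate their queries to $P$ with queries along a fixed dense
sequence in $B$. This is a single adaptive procedure, independent of $f$. Let
$s(P)\in E^\N$ be its sequence of answers, and let $Q_k(s_1,\dots,s_{k-1})\in B$ be its
$k$-th query, defined arbitrarily on histories that do not occur.

Give $E^\N$ the complete metric in which two sequences that first differ at position $k$
are at distance $2^{-k}$. Write $\cC=\{P^\omega:\omega\in\N^\N\}$ with $P^\omega$
continuous in $\omega$. The set $\cC'=s(\cC)$ is Souslin, since it is the projection of the
closed set
\[
\{(s,\omega):\ s_k=P^\omega(Q_k(s_1,\dots,s_{k-1}))\text{ for all }k\}.
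\]
The map $s(P)\mapsto P$ is well defined and continuous, by the dense queries and the common
Lipschitz constant. Thus $\cC'$ is a class of constraints. A $k$-th reading of $s$ is any
sequence with the same first $k$ terms. The simulation above shows that $\cC'$ satisfies
(i). Lemmas~\ref{conv} and~\ref{tol} now give adequate tolerances, each computed from a
finite part of $s(P)$.
\end{proof}

\section{Classes of constraints}

Constraints are commonly classified by error bounds. Call a continuous nondecreasing
function $\psi$ on $[0,2]$ a \emph{gauge} if $0<\psi(t)\le t$ for $t>0$. For a nonempty
Borel set $\Psi$ of gauges, let $\cC_\Psi$ consist of the penalty mappings such that
\[
\|P(x)\|\ge\kappa\,\psi(\rho(x,X)),\quad x\in B,\qquad
\text{for some }\psi\in\Psi,\ \kappa>0.
\]
The datum is $P$ itself. This set is analytic. Indeed, the existence of a zero is a closed
condition on $P$, and so is a violation of (\ref{cut}) by at least $1/l$. Hence penalty
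mappings form a Borel set. The error bound needs checking only on a countable dense set of
$x$, and $\rho(x,X)$ is lower semi-continuous in $P$. So $\cC_\Psi$ is the projection of a
Borel set of triples $(P,\psi,\kappa)$.

A gauge $\psi_\star$ is a \emph{common minorant} of $\Psi$ if each $\psi\in\Psi$ dominates
a positive multiple of $\psi_\star$.

\begin{theorem}\label{bounds}
The class $\cC_\Psi$ has the properties of Theorem~\ref{main} if and only if $\Psi$ has a
common minorant $\psi_\star$. In that case the prescribed tolerances
$\tau_j=\psi_\star(j^{-4})/j$ are adequate for all $P\in\cC_\Psi$.
\end{theorem}

\begin{proof}
Let $\psi_\star$ be a common minorant and $P\in\cC_\Psi$. For large $j$, the inequality
$\|P(x)\|\le\tau_j$ forces $\rho(x,X)\le j^{-4}$. This gives (\ref{adeq}) once
$j\ge\|v\|$, so (iv) holds.

Suppose now that there is no common minorant. Identify sets $s$ of positive integers with
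binary sequences, in the product topology. Let $\alpha(s)=1-\sum_i2^{-i}$, where $i$ runs
over the elements of $s$ other than the largest one, if there is one. The numbers
$\alpha_j=\alpha(s\cap[1,j])$ decrease to $\alpha(s)\in[0,1]$. Fix a unit vector $e$ and
put
\[
P_s(x)=e\,\sup_{j\ge1}\min\{(ex-\alpha_j)_+,\,2^{-j}\}.
\]
Its zero set is $X_s=\{x\in B:ex\le\alpha(s)\}$, and
$\|P_s(x)\|\le(ex-\alpha(s))_+=\rho(x,X_s)$. So $P_s$ is a penalty mapping. It depends
continuously on $s$, and $m(P_s,-e)=-\alpha(s)$. For finite $s$ it has a linear error
bound, and therefore belongs to $\cC_\Psi$.

Assume (iii). Then $A=\{s:P_s\in\cC_\Psi\}$ is a union of relatively closed sets
$A_1,A_2,\dots$ on which $\alpha$ is continuous. Each $A_i$ is nowhere dense in
$\{0,1\}^\N$. Otherwise it would contain all the finite sets in some cylinder. But for
nonempty finite $s$ we have $s\cup\{l\}\to s$ as $l\to\infty$, whereas
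$\alpha(s\cup\{l\})=\alpha(s)-2^{-\max s}$ for $l>\max s$.

Consequently there is an increasing function $H(L)>L$ with the following property. Every
binary word of length $L$ extends to a word of length $H(L)$, ending in $1$, whose cylinder
misses $A_1,\dots,A_L$. Some $\psi\in\Psi$ satisfies
\begin{equation}\label{flat}
\psi(3\cdot2^{-L})\le2^{-H(L)}
\end{equation}
for infinitely many $L$. Otherwise any gauge with $\psi_\star(6\cdot2^{-L})\le2^{-H(L)}$
for $L\ge2$ would lie below each $\psi\in\Psi$ near zero, and would be a common minorant.

Choose indices satisfying (\ref{flat}) with $L_1<H(L_1)<L_2<H(L_2)<\cdots$. Build $s$ from
left to right, using the above extensions on the blocks $(L_i,H(L_i)]$ and ones elsewhere.
Then $s$ belongs to no $A_i$.

On the other hand, $\alpha_j-\alpha(s)\le2^{1-j}$ for $j\in s$. Writing $r=\rho(x,X_s)$, we
get
\[
\|P_s(x)\|\ge2^{-j}\qquad\text{if }j\in s\text{ and }r\ge3\cdot2^{-j}.
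\]
For $r>0$ take $j$ with $3\cdot2^{-j}\le r<6\cdot2^{-j}$. If $j\in s$, then
$\|P_s(x)\|\ge r/6\ge\psi(r)/6$. If not, then $L_i<j<H(L_i)$ for some $i$, and
\[
\|P_s(x)\|\ge2^{-H(L_i)}\ge\psi(3\cdot2^{-L_i})\ge\psi(r).
\]
Hence $s\in A$, a contradiction.
\end{proof}

Each $P_s$ is the gradient of a convex function and is $1$-Lipschitz. So the same criterion
holds when $\cC_\Psi$ is restricted to such gradients, that is, for simple bilevel
problems. All H\"olderian bounds together have the common minorant $e^{-1/t}$, so one
schedule serves all exponents and constants. The family of all gauges has no common
minorant. The following two classes have no common error bound either, but satisfy (iii).

\paragraph{Equality constraints.}
Let $\cC$ consist of all $P$ with $X=B\cap L$, where $L$ is an unknown affine subspace
meeting the interior of $B$. The residual may vanish arbitrarily fast near $X$. Let
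$\cC_{r,l}$ be the subclass with $\dim L\ge r$ and $\rho(0,L)\le1-1/l$. If
$P_k\in\cC_{r,l}$ converge to $P\in\cC$, then every limit of the subspaces $L_k$ is
contained in $L$. So $\cC_{r,l}$ is closed in $\cC$, and $X$ is continuous in the Hausdorff
metric on $\cC_{r,l}\setminus\cC_{r+1,l}$. These differences cover $\cC$, and each is a
countable union of closed sets. Hence (iii) holds.

\paragraph{Convergence without a recoverable error bound.}
Let $B$ be the unit disc. Take half-planes $H_i\ni0$ which cut off nonempty caps
$B\setminus H_i$ with pairwise disjoint closures, and put
\[
P_c=\sum_{i\ge1}2^{-i}c_i(I-\Pi_{H_i}),\qquad c\in[0,1]^\N.
\]
Then $X_c$ is the disc without the caps for which $c_i>0$. If $v=0$ or $-v/\|v\|$ lies in
no cap, which is a closed condition, then $m=-\|v\|$. If $-v$ lies in the closed cone over
the arc of cap $i$, then $m$ is continuous on $\{c_i=0\}$ and on each set
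$\{c_i\ge1/l\}$. So (iii) holds, and Algorithm~\ref{alg} can be made convergent.

Yet no method emits tolerances such that $\|P_c(x)\|\le\tau_j$ implies $\rho(x,X_c)\le1/j$
for all large $j$. To see this, start from $c=0$. In round $i$, wait for a new $\tau_j$
with $1/j$ less than the height of cap $i$. Then make $c_i$ positive, but so small that the
residual at the tip of this cap is at most $\tau_j$. If these changes decrease fast enough,
all earlier readings remain valid for the limiting $c$, and the implication fails
infinitely often. The dependence of $j_0$ on the direction $v$ in (\ref{adeq}) is therefore
essential.

\section*{Conclusions}

For a given class of constraints, convergence of the whole sequence and the existence of an
eventually correct stopping rule are the same property, and it can be tested on the optimal
values of linear objectives. When it holds, a feasibility iteration with a sharp penalty
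and a small perturbation solves every monotone VI problem. When it fails, extra memory,
computation and randomization do not help.

These results concern the information available to a method. They give no rate of
convergence, and the tolerance rule of Lemma~\ref{tol} need not be efficient, or even
computable, for a general class. The tolerances are explicit for classes defined by error
bounds, and under a linear error bound the penalty constant can stay finite. Inexpensive
rules for other classes, beginning with degenerate equality constraints, remain to be
found.

\end{document}
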